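# ON THE UNIFORM ESTIMATION OF CONDITIONAL QUANTILE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

Suppose a conditional quantile function lies in a given Borel-parametrized class of functions on a Polish space, and independent observations come from an otherwise arbitrary distribution. We show that consistent estimation in the essential supremum norm is possible if and only if the class is separable in the supremum norm on every countable set. A single estimator then has, under every distribution, a limiting error at most twice the approximation error of the class. For the continuous functions on $[0,1]$ the factor two is optimal. On the unit cube, an explicit version converges uniformly with probability one whenever the covariate has full support and the quantile is unique and continuous.

## 1. Introduction.

Let independent observations be available on a pair $(X,Y)$ with $Y$ real, and let $\phi_p(x)$ be the $p$-quantile of the conditional distribution $G_x$ of $Y$ given $X=x$. One may want an estimate of $\phi_p$ that is accurate for most $x$, or one that is accurate for all $x$ at once. For vector-valued $X$ the first needs almost no assumptions (Stone [18]). The second was studied by Bhattacharya [1], who cuts the sample into $k$ groups of size $n$ according to the order of the $X$'s and takes a sample quantile in each group. His main theorem states that the resulting step function $f_{nk}$ tends uniformly to $\phi_p$ as $k\to\infty$, in probability if $n\ge k^\gamma$ with $\gamma>0$, and almost surely if $n\ge k$. It assumes that

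(i) $X$ lies in $[0,1]$;

(ii) the distribution function of $X$ and each $G_x$ are continuous and strictly increasing;

(iii) $\phi_p$ is continuous;

(iv) $\phi_{p'}\to\phi_p$ uniformly as $p'\to p$.

Uniform rates for kernel and local polynomial estimates were later obtained by Härdle, Janssen and Serfling [10], Chaudhuri [3], and Guerre and Sabbah [9], among others. These results, like all the uniform consistency theorems for conditional quantiles known to us, use smoothness of $\phi_p$ and some form of (iv), usually a conditional density bounded below. For conditional means, Devroye [6] obtained uniform consistency for general compactly supported designs, and Gaïffas [8] found the exact minimax constant under Gaussian errors. Le Cam and Schwartz [14] gave a general criterion for the existence of consistent estimates, expressed through a uniform structure on the set of distributions. For binary functions observed without noise, Wu and Santhanam [20] showed that prediction with finitely many errors under a known design is possible exactly for classes that are countable up to null sets. Lu [16] showed that it is impossible for unrestricted designs if the class realizes uncountably many branches of a binary tree.

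Here we replace (i)–(iv) by one condition which is necessary and sufficient. Theorem 1 concerns a Borel-parametrized class $\mathcal F$ of functions on a Polish space. It shows that an estimator consistent in the essential supremum norm, for all designs and all error distributions, exists exactly when $\mathcal F$ is separable on every countable set. If the condition fails, consistency is impossible for some known design, even with normal errors. If it holds, one estimator has limiting error at most twice the approximation error of $\mathcal F$ under *every* distribution of $(X,Y)$, including those whose quantiles are not unique. Theorem 2 shows that the factor two cannot be lowered for $\mathcal F=C[0,1]$.

The general estimator is universally measurable but not computationally explicit, and no rate is claimed for it. On the unit cube there is an explicit version, for which Theorem 3 gives a finite sample bound. When the design has full support, this version converges uniformly to every continuous, unique quantile function, without (iv). Under the usual lower bounds on the design and error densities, it also attains the optimal rate for every Hölder exponent at most one. Theorem 4 shows that (iv) cannot simply be dropped for $f_{nk}$, or for any estimate with a nonrandom shrinking window.

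Several ingredients come from earlier work. Sign counts over groups of observations appear in the tests of [1], and Dümbgen and Lüthi [7] invert such tests to obtain confidence bands. Deciding countably many hypotheses in the limit goes back to Cover [4] and Dembo and Peres [5]. Our way of combining intervals is related to the method of Lepski [15]. Lemma 4 adapts the ordinal ranks of Bousquet, Hanneke, Moran, van Handel and Yehudayoff [2], including their use of the Kunen–Martin theorem, and combines them with the classical device of unfolding an analytic set [13]. A factor two is known in uniform polynomial regression [12, 17].

The estimator is defined in section 2 and the main theorem is proved in section 3. Section 4 treats examples and sharpness, and section 5 the unit cube.

## 2. Problem, conditions and notation.

Fix $0<p<1$ and a Polish space $\mathcal X$. The observations $(X_i,Y_i)$, $i\ge1$, are independent with common law $P$ on $\mathcal X\times\mathbb R$. The design $\mu$ is the law of $X$, and $G_x$ is a regular conditional distribution function of $Y$. The conditional $p$-quantiles form the nonempty compact interval
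$$Q(x)=\{y:\ G_x(y-)\le p\le G_x(y)\}.$$
Write $\|f\|_\mu$ for the $\mu$-essential supremum of $|f|$, which may be infinite, and put
$$d_P(f)=\big\|\operatorname{dist}(f(\cdot),Q(\cdot))\big\|_\mu,\qquad d_P(\mathcal F)=\inf_{\phi\in\mathcal F}d_P(\phi).$$
If the quantile is unique almost everywhere, then $d_P(f)=\|f-\phi_p\|_\mu$. We write $P_{\mu,\phi}$ for the law under which $X$ has law $\mu$ and $Y-\phi(X)$ is independent of $X$ and normal, with variance 1 and $p$-quantile 0.

An estimator is a sequence $f_N(x)$ of universally measurable functions of $x$ and the first $N$ observations. Such functions are closed under composition and agree almost everywhere with Borel functions under any given law, so conditioning and Fubini's theorem apply as usual.

We consider two conditions on a nonempty class $\mathcal F$ of real functions on $\mathcal X$.

**(M)** $\mathcal F=\{\phi_\theta:\theta\in\Theta\}$, where $\Theta$ is Polish and $(\theta,x)\mapsto\phi_\theta(x)$ is Borel.

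**(S)** For every countable $S\subset\mathcal X$, the class $\mathcal F$ has a countable subset which is dense for the distance $\sup_{x\in S}|\phi(x)-\psi(x)|$.

The estimator is built from a list of *bands*
$$B_j(x)=\{y\in\mathbb R:\ l_j(x)\le y\le u_j(x)\},\qquad j=1,2,\dots.$$
These are nonempty closed intervals, possibly unbounded. The functions $l_j,u_j$ may depend, in a universally measurable way, on the first $n_j\ge0$ covariates $X_1,\dots,X_{n_j}$. Call $B_j$ *true* if $B_j(x)$ meets $Q(x)$ for $\mu$-almost all $x$. This is equivalent to
$$G_x(u_j(x))\ge p\quad\text{and}\quad G_x(l_j(x)-)\le p\qquad\text{for $\mu$-almost all }x.\tag{1}$$

Let $A_1,A_2,\dots$ be Borel sets which include a countable algebra generating the Borel $\sigma$-field. Let $N_r$ be the number of $i\le N$ with $X_i\in A_r$, and define
$$U_{jr}=\sum_{n_j<i\le N,\ X_i\in A_r}\big(p-1\{Y_i\le u_j(X_i)\}\big),\qquad V_{jr}=\sum_{n_j<i\le N,\ X_i\in A_r}\big(1\{Y_i<l_j(X_i)\}-p\big).$$
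The band $B_j$ is *retained* at stage $N$ if $j\le N^4$, $n_j<N$, and
$$\max(U_{jr},V_{jr})\le2\sqrt{N_r\log N}\qquad\text{for all }r\le N.\tag{2}$$
Let $\Pi_{j,x}(y)$ be the point of $B_j(x)$ nearest to $y$. If $j_1<\dots<j_m$ are the retained indices, set
$$f_N(x)=\Pi_{j_1,x}\circ\Pi_{j_2,x}\circ\dots\circ\Pi_{j_m,x}(0),\tag{3}$$
with $f_N=0$ if there are none. Thus the earliest retained band is applied last.

A subset of a Polish space is *analytic* if it is a projection of a Borel set. Analytic sets are universally measurable, and are preserved by countable unions, countable intersections, and Borel images and preimages. Every analytic subset of $E$ is the projection of a closed subset of $E\times\mathbb N^{\mathbb N}$. For these facts see [13]. We also need the following two results.

**Theorem (Hoeffding [11]).** *Let $T$ be a sum of $n$ independent variables with values in $[0,1]$ and let $m=ET>0$. Then, for $t>0$,*
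$$P[|T-m|\ge t]\le2e^{-2t^2/n},\qquad P[T\le m/2]\le e^{-m/8},\qquad P[T\ge2m]\le e^{-m/3}.\tag{4}$$

**Theorem (Kunen and Martin; [13, Theorem 31.1]).** *Let $\prec$ be an analytic relation on a Polish space with no infinite sequence $t_0\succ t_1\succ\cdots$. Then the ranks $\rho(t)=\sup\{\rho(t')+1:t'\prec t\}$ are bounded by a countable ordinal.*

## 3. Convergence of $f_N$.

The first three lemmas hold for any list of bands. They show that $f_N$ is eventually as accurate as any true band in the list. The main difficulty, dealt with in lemma 4, is to find one list that serves for all designs.

**Lemma 1.** *Let $T,B_1,\dots,B_m$ be nonempty closed intervals such that every $B_i$ meets $T$ and $B_m\subset T$. If $\Pi_i$ is the nearest point map of $B_i$, then $\Pi_1\circ\dots\circ\Pi_m$ takes its values in $T$.*

**Proof.** The values of $\Pi_m$ lie in $T$. If $y\in T$ and $z\in B_i\cap T$, then $\Pi_i(y)$ lies between $y$ and $z$. Hence each $\Pi_i$ maps $T$ into $T$. ∎

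Let $\bar U_{jr},\bar V_{jr}$ be the conditional means of $U_{jr},V_{jr}$ given all the covariates. They are obtained by replacing the two indicators by $G_{X_i}(u_j(X_i))$ and $G_{X_i}(l_j(X_i)-)$. Let $E_N$ be the event that
$$|U_{jr}-\bar U_{jr}|\le2\sqrt{N_r\log N}\quad\text{and}\quad|V_{jr}-\bar V_{jr}|\le2\sqrt{N_r\log N}$$
for all $r\le N$ and all $j\le N^4$ with $n_j<N$.

**Lemma 2.** *Let $P$ be arbitrary. Then $P[E_N]\ge1-4N^{-3}$, and almost surely on $E_N$ every true band with $j\le N^4$ and $n_j<N$ is retained. With probability one, each true band is retained for all large $N$, and each other band is retained for only finitely many $N$.*

**Proof.** Condition on the covariates and apply the first inequality in (4). Each of the at most $2N^5$ inequalities defining $E_N$ fails with probability at most $2N^{-8}$. This gives the bound, and by the Borel–Cantelli lemma $E_N$ almost surely holds for all large $N$.

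Now fix $j$ and condition on $X_1,\dots,X_{n_j}$, which determine $B_j$. If $B_j$ is true, then almost surely no later $X_i$ falls in the null set where (1) fails. So $\bar U_{jr}\le0$ and $\bar V_{jr}\le0$, and (2) holds on $E_N$.

If $B_j$ is not true, suppose that $\psi(x)=p-G_x(u_j(x))$ is positive on a set $A$ of positive measure. Since $|\psi|\le1$ and $A$ can be approximated in measure by members of the algebra, $\int_{A_r}\psi\,d\mu>0$ for some $r$. By the strong law, $U_{jr}/N$ tends to this integral. The right side of (2) is $o(N)$, so (2) eventually fails. A failure of the second inequality in (1) is treated in the same way with $V_{jr}$. ∎

**Lemma 3.** *Let $P$ be arbitrary. With probability one, for every true band $B_j$ and all sufficiently large $N$,*
$$\operatorname{dist}(f_N(x),Q(x))\le u_j(x)-l_j(x)\qquad\text{for $\mu$-almost all }x.$$

**Proof.** By lemma 2, for large $N$ the retained bands among $B_1,\dots,B_j$ are exactly the true ones. For almost every $x$ they all meet $Q(x)$. The interval $T$ of points within distance $u_j(x)-l_j(x)$ of $Q(x)$ therefore meets all of them and contains $B_j(x)$. Apply lemma 1 to (3). ∎

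A class satisfying (S) need not be separable on the whole of $\mathcal X$. The next lemma shows that countably many approximating functions still suffice, if they may depend on finitely many design points. It involves no probability.

**Lemma 4.** *Assume (M) and (S). There is a countable family $\mathcal E$ of universally measurable functions $e(x_1,\dots,x_n;x)$, with $n$ depending on $e$, having the following property. For every $\phi\in\mathcal F$, every $\epsilon>0$ and every sequence $x_1,x_2,\dots$ in $\mathcal X$, some $e\in\mathcal E$ satisfies*
$$|e(x_1,\dots,x_n;x_i)-\phi(x_i)|\le\epsilon\qquad\text{for all }i\ge1.$$

**Proof.** We fix $\epsilon$ and construct a countable family achieving accuracy $2\epsilon$. The union of these families over $\epsilon=1,\frac12,\frac13,\dots$ is then the required one.

*Strings.* Put $\ell_\theta(x)=\lfloor\phi_\theta(x)/\epsilon\rfloor$. By (M), the set
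$$R=\{(x_i,\ell_i)_{i\ge1}:\ \text{for some }\theta,\ \ \ell_i=\ell_\theta(x_i)\text{ for all }i\}$$
is analytic in $(\mathcal X\times\mathbb Z)^{\mathbb N}$. Hence it is the projection of a closed set $K$ of sequences $(x_i,\ell_i,w_i)_{i\ge1}$ with $w_i\in\mathbb N$.

Call a nonempty finite initial segment of a member of $K$ a *string*. The strings form an analytic subset $C_0$ of the Polish space of finite sequences of triples. Since $K$ is closed, an infinite sequence belongs to $K$ if all its nonempty initial segments are strings.

A string $c'$ is an *$(x,\ell)$-extension* of $c$ if it properly extends $c$ and has an entry of the form $(x,\ell,w)$. Strings $c_0,c_1$ *split $c$ at $x$* if they are respectively an $(x,\ell)$-extension and an $(x,\ell')$-extension of $c$, for some $\ell'\ge\ell+2$. For countable ordinals define
$$C_{\alpha+1}=\{c\in C_\alpha:\ c\text{ is split at some }x\text{ by two members of }C_\alpha\},$$
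and take intersections at limit ordinals. By induction every $C_\alpha$ is analytic. Also by induction, $C_\alpha$ contains the nonempty initial segments of its members, because a pair which splits $c$ splits its initial segments too.

*Some $C_\alpha$ is empty.* A *tree of height $m$* consists of strings $c_\sigma$, indexed by the binary words $\sigma$ of length at most $m$, and points $x_\sigma$ for $|\sigma|<m$, such that $c_{\sigma0},c_{\sigma1}$ split $c_\sigma$ at $x_\sigma$. Write $t'\prec t$ if $t'$ is a tree obtained by adding one level to the tree $t$. This is an analytic relation on the Polish space of finite arrays of this shape.

Suppose there were an infinite sequence $t_0\succ t_1\succ\cdots$. Its union is an infinite tree. Along each infinite binary word $b$ the strings increase to a member of $K$. So there is $\theta(b)$ such that $\ell=\ell_{\theta(b)}(x)$ for every entry $(x,\ell,w)$ of these strings. If $b$ and $b'$ part after the word $\sigma$, then $\ell_{\theta(b)}(x_\sigma)$ and $\ell_{\theta(b')}(x_\sigma)$ differ by at least 2, whence
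$$|\phi_{\theta(b)}(x_\sigma)-\phi_{\theta(b')}(x_\sigma)|>\epsilon.$$
We would have uncountably many members of $\mathcal F$ at mutual distances exceeding $\epsilon$ on the countable set $\{x_\sigma\}$, contrary to (S). The Kunen–Martin theorem therefore gives a countable ordinal $\alpha_0$ exceeding every rank $\rho(t)$.

If all the strings in the last level of $t$ lie in $C_\alpha$, then $\rho(t)\ge\alpha$. This follows by induction on $\alpha$. It is clear at zero and at limits. If the strings lie in $C_{\alpha+1}$, splitting each of them produces $t'\prec t$ with last level in $C_\alpha$, so that $\rho(t)\ge\alpha+1$. Applying this to trees of height 0 gives $C_{\alpha_0}=\emptyset$.

*The family.* For $\alpha<\alpha_0$, a finite sequence $c$ of triples, and $x\in\mathcal X$, let
$$L_\alpha(c,x)=\{\ell:\ c\text{ has an $(x,\ell)$-extension in }C_\alpha\}.$$
Let $e_\alpha(c,x)$ be $\epsilon$ times the first member of this set in a fixed enumeration of $\mathbb Z$, or 0 if the set is empty. For each $\ell$ the set $\{(c,x):\ell\in L_\alpha(c,x)\}$ is analytic, so $e_\alpha$ is universally measurable. Our family consists of the functions
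$$(x_1,\dots,x_n;x)\mapsto e_\alpha\big((x_i,\ell_i,w_i)_{i\le n},\,x\big),$$
one for each choice of $\alpha<\alpha_0$, $n\ge1$ and $(\ell_i,w_i)_{i\le n}\in(\mathbb Z\times\mathbb N)^n$. It is countable.

*The approximation.* Given $\theta$ and $(x_i)$, put $\ell_i=\ell_\theta(x_i)$ and choose $(w_i)$ with $(x_i,\ell_i,w_i)_{i\ge1}\in K$. Let $c^m$ be the initial segment of length $m$. There is a unique $\alpha(m)<\alpha_0$ with $c^m\in C_{\alpha(m)}\setminus C_{\alpha(m)+1}$. These ordinals do not increase with $m$, so they equal a constant $\alpha$ for all $m\ge n$, say.

For any $i$, take $m>\max(i,n)$. Then $c^m$ lies in $C_\alpha$ and is an $(x_i,\ell_i)$-extension of $c^n$, so $\ell_i\in L_\alpha(c^n,x_i)$. Since $c^n\in C_\alpha\setminus C_{\alpha+1}$, any two members of $L_\alpha(c^n,x_i)$ differ by at most 1. Therefore $|e_\alpha(c^n,x_i)-\phi_\theta(x_i)|\le2\epsilon$ for every $i$. ∎

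The last lemma provides the converse.

**Lemma 5.** *Let $\mu$ be fixed and let $\mathcal F$ be any class of Borel functions. Suppose some estimator satisfies $\|f_N-\phi\|_\mu\to0$ in probability under $P_{\mu,\phi}$ for every $\phi\in\mathcal F$. Then $\mathcal F$ is separable for the distance $\|\cdot\|_\mu$.*

**Proof.** The pseudometric $\delta(\phi,\psi)=\int\min(1,|\phi-\psi|)\,d\mu$ is separable, since rational simple functions over a countable generating algebra are dense. The total variation distance between $P_{\mu,\phi}^N$ and $P_{\mu,\psi}^N$ is at most $N\delta(\phi,\psi)$.

Fix $\epsilon>0$. The class $\mathcal F$ is the union of the sets
$$\mathcal F_N=\{\phi\in\mathcal F:\ P_{\mu,\phi}^N[\|f_N-\phi\|_\mu\le\epsilon]\ge2/3\}.$$
Let $\phi,\psi\in\mathcal F_N$ with $\delta(\phi,\psi)<1/(3N)$. Under $P_{\mu,\phi}^N$, the event $\|f_N-\phi\|_\mu\le\epsilon$ has probability at least $2/3$, and the event $\|f_N-\psi\|_\mu\le\epsilon$ has probability more than $1/3$. They intersect, so $\|\phi-\psi\|_\mu\le2\epsilon$.

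Choose a countable $\delta$-dense subset of each $\mathcal F_N$. Their union comes within $2\epsilon$ of every member of $\mathcal F$ in $\|\cdot\|_\mu$. As $\epsilon$ is arbitrary, the lemma follows. ∎

These lemmas combine to give the main result.

**Theorem 1.** *For a class $\mathcal F$ satisfying (M), the following are equivalent.*

*(a) $\mathcal F$ satisfies (S).*

*(b) There is an estimator such that, for every law $P$ on $\mathcal X\times\mathbb R$,*
$$\limsup_{N\to\infty}d_P(f_N)\le2\,d_P(\mathcal F)\qquad\text{with probability one.}\tag{5}$$

*(c) There is an estimator such that $\|f_N-\phi_p\|_\mu\to0$ with probability one, for every $P$ whose conditional $p$-quantile is almost everywhere unique and equal to a member $\phi_p$ of $\mathcal F$.*

*(d) For each design $\mu$ there is an estimator, which may depend on $\mu$, such that $\|f_N-\phi\|_\mu\to0$ in probability under $P_{\mu,\phi}$ for every $\phi\in\mathcal F$.*

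**Proof.** Clearly (b) implies (c), and (c) implies (d). Assume (d). Given a nonempty countable set $S$, let $\mu$ be concentrated on $S$ with positive mass at each point. Then $\|\cdot\|_\mu$ is the supremum over $S$, and lemma 5 gives (a).

Assume (a). Use the estimator (3) with a list of all the bands
$$[\,e(X_1,\dots,X_n;x)-\eta,\ \ e(X_1,\dots,X_n;x)+\eta\,],\qquad e\in\mathcal E,\quad\eta>0\text{ rational}.$$
Let $\Delta=d_P(\mathcal F)$ be finite, since otherwise there is nothing to prove. Fix $\epsilon>0$ and choose $\phi\in\mathcal F$ with $d_P(\phi)<\Delta+\epsilon$.

For a fixed $e\in\mathcal E$, condition on $X_1,\dots,X_n$. If $\|e(X_1,\dots,X_n;\cdot)-\phi\|_\mu>\epsilon$, then almost surely some later $X_i$ falls where the two functions differ by more than $\epsilon$. Since $\mathcal E$ is countable, this implication holds almost surely for all $e$ at once. Hence, with probability one, the function $e$ which lemma 4 provides for the observed sequence $(X_i)$ satisfies
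$$\|e(X_1,\dots,X_n;\cdot)-\phi\|_\mu\le\epsilon.$$
The band with this centre and a rational half-width $\eta\in(\Delta+2\epsilon,\Delta+3\epsilon)$ is then true. Lemma 3 gives $\limsup d_P(f_N)\le2\Delta+6\epsilon$ almost surely. Letting $\epsilon\to0$ along a sequence proves (5). ∎

Neither (M) nor lemma 4 is needed when the design is known.

**Corollary.** *Let $\mu_0$ be a design and $\mathcal F$ a nonempty class of Borel functions. If $\mathcal F$ is separable for $\|\cdot\|_{\mu_0}$, then a Borel estimator satisfies (5) for every $P$ with $\mu\ll\mu_0$. Otherwise no estimator is consistent in $\|\cdot\|_{\mu_0}$, even in probability, under all the laws $P_{\mu_0,\phi}$, $\phi\in\mathcal F$.*

**Proof.** Apply lemma 3 to the nonrandom bands with centres in a countable dense subset and rational half-widths. The second assertion is lemma 5. ∎

Applying theorem 1 at finitely or countably many levels $p$ gives simultaneous convergence at all of them.

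## 4. Scope and sharpness of theorem 1.

Condition (S) holds for every class which is separable in the supremum norm on $\mathcal X$. Examples are the continuous functions on a compact metric space and the continuous functions on $\mathbb R^h$ that vanish at infinity. The condition fails for the bounded Lipschitz functions on $\mathbb R$, as one sees by taking $S=\mathbb Z$. It also fails for the steps $1_{(t,1]}$ on $[0,1]$, and hence for the monotone functions, as one sees by taking $S$ to be the rationals.

Condition (S) is strictly weaker than separability on $\mathcal X$. Start from a continuous function on $[0,1]^h$ and replace it, on each of finitely many affine subspaces in turn, by another continuous function. The resulting class satisfies (M). It satisfies (S), because the trace of an affine subspace on $S$ is determined by at most $h+1$ points of $S$.

For this class the dependence on design points in lemma 4 is needed. Take $h=1$, $\phi=1_{\{t\}}$, and $\mu$ the average of Lebesgue measure and a unit mass at $t$. Any fixed countable family of measurable functions comes within $1/3$ of $\phi$ in $\|\cdot\|_\mu$ only for a Lebesgue null set of $t$.

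The implication from (d) to (c) can fail if both are restricted to a smaller family of designs. Let $\mathcal F$ consist of the steps $\phi_t=1_{(t,1]}$. For nondyadic $t\in(0,1)$, let $\mu_t$ be a discrete law whose atoms are the points $2^{-m}\lfloor2^mt\rfloor$ and $2^{-m}\lceil2^mt\rceil$, $m\ge1$. The class has countably many restrictions to these atoms, so by the corollary each $\mu_t$ admits a consistent estimator.

Now let $X$ have law $\mu_t$ and $Y=\phi_t(X)$, with $t$ unknown. There are only countably many possible finite samples, so a given estimator has countably many possible outputs. For $t<t'$, the dyadic rational of smallest denominator in $(t,t')$ is an atom of both designs, and $\phi_t,\phi_{t'}$ differ by 1 there. Each output thus has error below $1/2$ for at most one $t$. For all but countably many $t$, the error is at least $1/2$ at every $N$.

We turn to the constant in (5).

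**Theorem 2.** *Let $\mu$ be Lebesgue measure on $[0,1]$. Suppose that $\|f_N-\phi\|_\mu\to0$ in probability under $P_{\mu,\phi}$ for every continuous $\phi$. Then there is a Borel function $\phi$ with $|\phi|\le1$ such that*
$$\limsup_{N\to\infty}\|f_N-\phi\|_\mu\ge2\qquad\text{almost surely under }P_{\mu,\phi}.$$
*Consequently, for $\mathcal F=C[0,1]$, no estimator satisfies (5) for all $P$ with a constant smaller than 2.*

**Proof.** Put $\phi_0=-1$ and $N_0=0$. Given the continuous function $\phi_{m-1}$, choose $N_m>N_{m-1}$ so that
$$P^{N_m}_{\mu,\phi_{m-1}}\big[\|f_{N_m}-\phi_{m-1}\|_\mu>1/m\big]\le2^{-m}.$$
Take an interval $I_m\subset(2^{-m},2^{1-m})$ of length at most $2^{-m}/N_m$. Take a continuous function $b_m$, with $0\le b_m\le2$, which vanishes off $I_m$ and equals 2 on a subinterval. Set $\phi_m=\phi_{m-1}+b_m$, and finally $\phi=-1+\sum_mb_m$.

The functions $\phi$ and $\phi_{m-1}$ differ on a set of measure at most $2^{1-m}/N_m$. So the displayed event has probability at most $3\cdot2^{-m}$ under $P^{N_m}_{\mu,\phi}$, and it almost surely occurs only finitely often. Since $\|\phi-\phi_{m-1}\|_\mu=2$, the first assertion follows.

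An estimator satisfying (5) with any finite constant meets the hypothesis of the theorem. The zero function shows that $d_P(C[0,1])\le1$ for $P=P_{\mu,\phi}$, and this proves the second assertion. ∎

## 5. The case when $X$ lies in the unit cube.

Let $\mathcal X=[0,1]^h$. A *cube of level $k\ge1$* is a product of intervals $[i2^{-k},(i+1)2^{-k})$, where the last interval in each coordinate is taken closed. Let $A_1,A_3,A_5,\dots$ list the cubes in order of level, and let $A_2,A_4,\dots$ list the algebra they generate.

A *band of level $k$* equals $[a,b]$ on one cube of level $k$ and $\mathbb R$ elsewhere, where $a\le b$ are multiples of $2^{-k}$ in $[-k,k]$. List these bands in order of level, with all $n_j=0$. The estimator (3) is now a step function, computed from finitely many sign counts, with no parameter to be chosen.

For a Borel function $\phi$ with $\phi(x)\in Q(x)$ almost everywhere, and for $t>0$, put
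$$g_t(x)=\min\{G_x(\phi(x)+t)-p,\ \ p-G_x(\phi(x)-t)\}.$$
Then $0\le g_t\le1$ almost everywhere, and $g_t(x)>0$ whenever $Q(x)=\{\phi(x)\}$. Let $D$ be the set of points all of whose cubes have positive measure. We have $\mu(D)=1$, and $D=[0,1]^h$ if $\mu$ has full support.

**Theorem 3.** *With $f_N$ and $\phi$ as above, the following hold.*

*(a) Let $k\ge1$ be an integer with $2^{kh}\le N/4$ and $|\phi|\le k$, and let $t\ge2^{-k}$. With probability at least $1-5N^{-3}$, every cube $J$ of level $k$ for which*
$$N\Big(\int_Jg_t\,d\mu\Big)^2>128\,\mu(J)\log N\tag{6}$$
*satisfies*
$$\sup_J|f_N-\phi|\le\sup_J\phi-\inf_J\phi+t.$$

*(b) If $\phi$ is continuous and the quantile is almost everywhere unique, then $\sup_D|f_N-\phi|\to0$ with probability one.*

*(c) Suppose $\phi$ is Hölder continuous with exponent $0<\beta\le1$. Suppose also that, for some $c>0$, $\mu$ is at least $c$ times Lebesgue measure and $g_t\ge ct$ almost everywhere for $0<t\le c$. Then, with probability one,*
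$$\sup_{[0,1]^h}|f_N-\phi|=O\big((\log N/N)^{\beta/(2\beta+h)}\big).$$

**Proof.** (a) There are at most $2\cdot2^{kh}$ cubes of level at most $k$, so each of them is an $A_r$ with $r\le N$. Using $k^2\le2^{k+1}$, the number of bands of level at most $k$ is at most
$$2\cdot2^{kh}(3k2^k)^2\le\frac N2\cdot18\Big(\frac N4\Big)^3\le N^4.$$

Let $J=A_r$ satisfy (6), and put $q=\int_Jg_t\,d\mu$. Since $q\le\mu(J)$, we have $N\mu(J)\ge Nq>128\log N$. By (4), outside an event of probability $2N^{-16}$,
$$\sum_{i\le N,\ X_i\in J}g_t(X_i)\ge Nq/2\qquad\text{and}\qquad N_r\le2N\mu(J).\tag{7}$$
By lemma 2, with probability at least $1-5N^{-3}$, the event $E_N$ occurs and (7) holds for all such $J$. We work on this event.

Put $T=[\inf_J\phi-t,\ \sup_J\phi+t]$. A band $B_j$ of level at most $k$ is constant on $J$, equal either to $\mathbb R$ or to some $[a,b]$. If $b<\inf_J\phi-t$, then (6) and (7) give
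$$\bar U_{jr}\ge Nq/2>4\sqrt{2N\mu(J)\log N}\ge4\sqrt{N_r\log N}.$$
On $E_N$ this contradicts (2), so the band is not retained. If $a>\sup_J\phi+t$, the same holds with $\bar V_{jr}$. Thus every retained band of level at most $k$ meets $T$ at each point of $J$.

Round $\inf_J\phi$ down and $\sup_J\phi$ up to multiples of $2^{-k}$. This gives a true band of level $k$ on $J$, which is retained by lemma 2 and whose interval is contained in $T$. By lemma 1, $f_N(x)\in T$ for all $x\in J$, which proves (a).

(b) Fix an integer $k\ge\max(1,\sup|\phi|)$ and take $t=2^{-k}$. There are finitely many cubes $J$ of level $k$ with $\mu(J)>0$, and they cover $D$. Each has $\int_Jg_t\,d\mu>0$, so (6) holds for all of them once $N$ is large. By (a) and the Borel–Cantelli lemma, almost surely
$$\limsup_N\ \sup_D|f_N-\phi|\le\max_J\big(\sup_J\phi-\inf_J\phi\big)+2^{-k}.$$
Let $k\to\infty$ and use the uniform continuity of $\phi$.

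(c) Let $k$ be the largest integer with $2^{-k(2\beta+h)}\ge\log N/N$. Take $t=C2^{-k\beta}$, where $C\ge1$ and $c^3C^2>128$. For large $N$ the hypotheses of (a) hold, and for every cube $J$ of level $k$,
$$\frac{N\big(\int_Jg_t\,d\mu\big)^2}{\mu(J)}\ge Nc^2t^2\mu(J)\ge c^3C^2\log N.$$
So (6) holds. The bound in (a) is $O(2^{-k\beta})$, and the Borel–Cantelli lemma completes the proof. ∎

The rate in (c) is optimal already for normal errors (Stone [19]). For $h=1$ and a design of full support, part (b) gives the almost sure conclusion of the main theorem of [1] without (iv). It also allows atoms in the design and in the conditional distributions. Our final result shows that a change of estimator was necessary.

**Theorem 4.** *Let $X$ be uniform on $[0,1]$, and let $T_k$ be an estimate of $\phi_p(0)$ based on $M_k$ observations. Suppose there are constants $\delta_k\to0$ such that, with probability tending to one, $T_k$ equals a given function of those observations for which $X_i\le\delta_k$. Then there is a law satisfying (i)–(iii), with $\phi_p$ constant, under which $T_k$ does not converge in probability to $\phi_p(0)$.*

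**Proof.** Let $H$ be the distribution function which spreads mass $p$ uniformly over $[-2,-1]$ and mass $1-p$ uniformly over $[2,3]$. For $a=0,1$, let $\Phi_a$ be a normal distribution function with $p$-quantile $a$. For $x>0$ define
$$w(x)=\min\big(\{1\}\cup\{1/(kM_k):\ \delta_k\ge x\}\big),$$
and put $w(0)=1$. The minimum is over a finite set, so $w>0$. The distribution functions
$$G^a_x=(1-w(x))H+w(x)\Phi_a$$
are continuous and strictly increasing, with $p$-quantile $a$ for every $x$.

Couple the samples for $a=0$ and $a=1$ so that they have the same covariates and their $i$-th responses differ with conditional probability at most $w(X_i)$. Since $w\le1/(kM_k)$ on $(0,\delta_k]$, the observations with $X_i\le\delta_k$ agree with probability at least $1-1/k$. The two values of $T_k$ therefore agree with probability tending to one, and cannot converge to 0 and to 1 respectively. ∎

Theorem 4 applies to $f_{nk}(0)$ for every nonrandom choice $n=n(k)$. Indeed, the $n$-th smallest of $nk$ uniform variables has mean below $1/k$, so by Markov's inequality we may take $\delta_k=k^{-1/2}$. It applies likewise to kernel and local polynomial estimates with a compactly supported kernel and a nonrandom bandwidth tending to zero, and to nearest neighbour estimates using a nonrandom number $o(N)$ of neighbours. The estimator of theorem 3 converges uniformly under both of the laws constructed in the proof.
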